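# A Sharp PAC Bound for Approximate Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider support vector machines (SVMs) trained on the cluster means of an arbitrary, data-dependent partition of the training set. Cao and Boley bounded the error rate of such an approximate SVM by its empirical hinge loss plus terms that grow linearly with the inverse of the regularization coefficient. We prove that, up to an exponentially small remainder, the regularization enters only through a *multiplicative* factor on the hinge loss. The bound holds for all partitions at once, improves with the quality of the clustering, and extends to any approximate minimizer of the SVM objective. A lower bound, valid even for two clusters, matches it up to absolute constants over a wide range of parameters.

**Keywords:** Support Vector Machines, Approximate Solutions, Generalization Bounds, Relative Entropy

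## 1 Introduction

Training a support vector machine [8] on a large dataset is expensive, and there are two broad ways to reduce the cost. The first is to solve the original optimization problem more efficiently, as sequential minimal optimization does [20]. The result is the *exact SVM*. It changes little when one training datum is replaced, and this stability yields generalization bounds [3].

The second is to solve a smaller problem, which gives an *approximate SVM*. The algorithm $\mathcal A_{\rm approx}$ of Cao and Boley [5, 6] partitions the $n$ data into clusters and trains on the cluster means. Let $\lambda$ be the regularization coefficient and $\chi$ the radius of the data in feature space, and put $\eta=\chi^2/(\lambda n)$. The main theorem of [6] states that, for any partitioning rule and with confidence $1-\delta$, the error rate exceeds the hinge loss $H$ on the original data by at most

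$$\eta+(2\eta n+1)\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{1.1}$$

Much sharper tools are now available, both for large-margin classifiers [16] and for stable algorithms [18]. Expressed in terms of $\lambda$, they still leave an additive term of order at least $\eta$, however small $H$ is.

We show that, for $H\le1$, the quantity (1.1) can be replaced by a constant multiple of

$$H\sqrt{\eta\ln\frac eH}+\sqrt{\frac{H\ln(e/\delta)}n}+\frac{\ln(e/\delta)}n+e^{-c/\eta},$$

where $c>0$ is an absolute constant. The first term shrinks further when the clustering is good, which provides the clustering-dependent bound proposed as future work in [6]. We also prove a matching lower bound. Our argument does not use stability of $\mathcal A_{\rm approx}$, which turns out to fail for general partitions.

Section 2 describes the algorithm, section 3 proves the upper and lower bounds, section 4 compares them with earlier work, and section 5 concludes. Standard facts are collected in the Appendix as Properties I–VII.

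## 2 Approximate Support Vector Machines

The data $(x_i,y_i)\in\mathcal X\times\{1,-1\}$, $i=1,\dots,n$, are independent and identically distributed. A kernel $K$ induces a measurable map $\phi$ into a separable Hilbert space $\mathbb H$, and $\chi=\sup_x\sqrt{K(x,x)}$ is positive and finite. As in [6], classifiers have no bias term, and the SVM minimizes the average hinge loss plus $\lambda$ times the squared norm of the weight vector.

We put $z_i=y_i\phi(x_i)/\chi$ and multiply weight vectors by $\chi$. Then $S=(z_1,\dots,z_n)$ is drawn from $P^n$ for a distribution $P$ on the unit ball, and the margin of $w$ at $z$ is $\langle w,z\rangle$. For $g:\mathbb R\to\mathbb R$, and with $w$ clear from the context, we write

$$Pg=\int g(\langle w,z\rangle)\,dP(z),\qquad P_Sg=\frac1n\sum_{i=1}^ng(\langle w,z_i\rangle).$$

With the hinge loss $\ell(m)=(1-m)_+$, the objective becomes

$$R_S(w)=P_S\ell+\frac{\|w\|^2}{\eta n},\qquad \eta=\frac{\chi^2}{\lambda n}. \tag{2.2}$$

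Its minimizer $w_S$ is the exact SVM. The error rate, empirical hinge loss and optimization error of a vector $w$ are

$$\operatorname{err}(w)=P\{z:\langle w,z\rangle\le0\},\qquad H=P_S\ell,\qquad \varepsilon_S(w)=R_S(w)-R_S(w_S).$$

**Algorithm 1** Algorithm $\mathcal A_{\rm approx}$ of [6]

1. Partition the data into $k$ clusters, each containing only one label. The partition may depend on the data in any way.
2. Form $\widetilde S$ by replacing every $z_i$ with the mean $\widetilde z_i$ of its cluster.
3. Return $\widetilde w=w_{\widetilde S}$.

We measure the quality of a partition by the hinge loss that the averaging hides:

$$\Delta=P_S\ell-P_{\widetilde S}\ell\qquad\text{at }w=\widetilde w .$$

Both $H$ and $\Delta$ can be computed without finding the exact SVM.

*Remark 2.1.* Jensen's inequality gives $R_{\widetilde S}\le R_S$ pointwise, a fact that also underlies the aggregation method of [19]. Hence $R_{\widetilde S}(\widetilde w)\le R_S(w_S)$, and

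$$\varepsilon_S(\widetilde w)\le\Delta\le H. \tag{2.3}$$

The upper bound uses no other property of Algorithm 1. ■

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write

$$L=\ln(16/\delta),\qquad \Lambda(x)=1+\max\{0,\ln(1/x)\}.$$

The function $x\Lambda(x)$ is increasing, and we set it to $0$ at $x=0$.

## 3 Generalization Performance of Approximate SVM

### 3.1 Stability under Planted Errors

If $w$ overfits, then $S$ contains too few points on which $w$ does badly. We plant such points in $S$ to obtain a new sample $T$. The vector $w$ remains a near-minimizer for $T$, so it stays close to $w_T$ and can be described cheaply given $T$. This will show that planting reduces the relative entropy of the sample, which can happen only if $S$ was atypical.

Several ingredients have precedents. Gaussian perturbation of the weight vector comes from PAC-Bayesian margin bounds [15]. Priors that depend on a pooled sample appear in [7], and localization around the expected SVM appears in [17, 21]. Hanneke and Kontorovich [11] analyze the hard-margin SVM through ghost points that are all misclassified.

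**DEFINITION 3.1.** *A pair $(S,w)$ consists of a random sequence $S$ of $n$ points and a bounded random vector $w$. Their joint law is arbitrary, except that the relative entropy $\mathrm{KL}(S)$ of the law of $S$ with respect to $P^n$ must be finite.*

For $v>0$, let $G_v\psi$ denote the convolution of $\psi$ with the centered Gaussian density of variance $v$.

**LEMMA 3.1.** *Let $\eta\le1$, $0<t\le1/2$ and $v>0$. Let $A\subseteq\mathbb R$ be a Borel set and $\psi:\mathbb R\to[0,1]$ a Lipschitz function, and put $g=G_v\psi$ and $g^*=G_v|\psi'|$. For every pair $(S,w)$ there is a pair $(T,w)$, obtained by replacing an expected fraction $t\,\mathbb EP(g1_A)$ of the entries of $S$ with points whose margins lie in $A$, such that*

$$\mathbb E\varepsilon_T(w)\le2\,\mathbb E\varepsilon_S(w)+t\,\mathbb EP\big(g1_A(1+\ell)\big), \tag{3.4}$$

$$(1-2t)\,\mathbb EP(g1_A)-\mathbb EP_Sg\le\frac{\mathrm{KL}(S)-\mathrm{KL}(T)}{nt}+\frac{\eta\,\mathbb E\varepsilon_T(w)}{2vt}+\eta\,\mathbb EP(g^*1_A). \tag{3.5}$$

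*Proof.* Identify $\mathbb H$ with a space of square-summable sequences whose zeroth coordinate vanishes, and lift each $z$ to the unit vector $\hat z=z+\sqrt{1-\|z\|^2}\,e_0$. Let $\xi$ be a sequence of independent standard Gaussians, independent of $(S,w)$, and let $W=w+\sqrt v\,\xi$. Inner products with $W$ or $\xi$ are understood as series, set to zero on the null event that they diverge. Put $\psi_W(z)=\psi(\langle W,\hat z\rangle)$. Its average over $\xi$ is $g(\langle w,z\rangle)$.

Draw fresh points $u_1,\dots,u_n$ from $P$. Independently for each $i$, replace $z_i$ by $u_i$ with probability

$$p_i=t\,\psi_W(u_i)\,1_A(\langle w,u_i\rangle).$$

Let $I$ be the set of replaced indices and $T=(z'_1,\dots,z'_n)$ the result. Given $(S,w,W)$, each index lies in $I$ independently with a common probability $q\le t$, and $\mathbb Eq=t\,\mathbb EP(g1_A)$.

We first prove (3.4). Let $\alpha$ be the multipliers of $w_S$ from Property I, and let $y=\frac\eta2\sum_{i\in I}\alpha_iz_i$. Apply Property II to $T$, using the multipliers $\alpha_i$ outside $I$ and $0$ on $I$. Since $\|w-w_S+y\|^2\le2\|w-w_S\|^2+2\|y\|^2$, we get

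$$\varepsilon_T(w)\le2\varepsilon_S(w)+\frac{2\|y\|^2}{\eta n}+\frac1n\sum_{i\in I}\ell(\langle w,u_i\rangle).$$

Given $(S,w,W)$, the mean of $\|y\|^2$ is at most $q^2\|w_S\|^2+nq\eta^2/4$. As $\|w_S\|^2\le\eta n/2$, the middle term has conditional mean at most $q^2+q\eta/2\le q$. The last term has mean $t\,\mathbb EP(g1_A\ell)$. This proves (3.4).

To prove (3.5), we compare the law of $(S,w,W,I,T)$ with a reference law that generates the same variables in the reverse order:

1. Draw $T$ from $P^n$, and let $W$ be $w_T$ plus independent Gaussian noise of variance $v$ in each coordinate.
2. Put each $i$ in $I$ independently with probability $t\psi_W(z_i')/(1+t\psi_W(z_i'))$.
3. Draw $z_i$ afresh from $P$ for $i\in I$, and set $z_i=z_i'$ otherwise.
4. Draw $w$ from its true conditional law given $S$.

Both laws have densities with respect to a common measure. It is built from $P^n$ for $S$, the true conditional law for $w$, counting measure for $I$, $P^{|I|}$ for $(z_i')_{i\in I}$, and the centered Gaussian law for $W$. By Property V, the logarithm of the ratio of the true density to the reference density is, almost surely under the true law,

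$$\ln\frac{d\,\mathrm{Law}(S)}{dP^n}+\frac{\|w-w_T\|^2}{2v}+\frac{\langle\xi,w-w_T\rangle}{\sqrt v}+\Big[(n-|I|)\ln(1-q)+\sum_{i=1}^n\ln\big(1+t\psi_W(z_i')\big)\Big].$$

By Property IV, its expectation is at least $\mathrm{KL}(T)$. We bound the four terms.

The first has mean $\mathrm{KL}(S)$. By Property II, the second has mean at most $\eta n\,\mathbb E\varepsilon_T(w)/(2v)$. Given $(S,w,W)$, the bracket has mean at most

$$-n(1-q)q+t\sum_{i=1}^n\psi_W(z_i)+tnq .$$

Its overall mean is therefore at most $nt\,[\mathbb EP_Sg-(1-2t)\mathbb EP(g1_A)]$.

For the third term, note that $\mathbb E\langle\xi,w\rangle=0$, and condition on $S,w,u_1,\dots,u_n$. Then $w_T$ has finitely many possible values, and its mean given $\xi$ is a multi-affine function $F(p_1,\dots,p_n)$. The derivative $\partial_iF$ is an average of differences between exact SVMs whose samples differ only in entry $i$. Hence $\|\partial_iF\|\le\eta$ by Property III. Gaussian integration by parts, in the finite-dimensional span of the vectors involved, gives

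$$\mathbb E\langle\xi,w_T\rangle=t\sqrt v\;\mathbb E\sum_{i=1}^n\psi'(\langle W,\hat u_i\rangle)\,1_A(\langle w,u_i\rangle)\,\langle\hat u_i,\partial_iF\rangle .$$

So the third term has mean at most $\eta nt\,\mathbb EP(g^*1_A)$. Adding the four bounds shows that $\mathrm{KL}(T)$ is finite, and dividing by $nt$ gives (3.5). ■

Planting points with very negative margins is costly in (3.4). The next lemma handles them one scale at a time. The entropy differences telescope, so $\mathrm{KL}(S)$ is paid only once.

**LEMMA 3.2.** *If $\eta\le1/32$ and $M\ge1$, then every pair satisfies*

$$\mathbb EP\{\ell>M\}\le C\left(\frac{\mathbb EP_S\ell+\mathbb E\varepsilon_S(w)}M+\frac{\mathrm{KL}(S)}n+e^{-1/(5120\eta)}\right).$$

*Proof.* For $j\ge0$ put

$$M_j=4^jM,\qquad A_j=\{m:M_j<\ell(m)\le M_{j+1}\},\qquad \pi_j=\mathbb EP1_{A_j},$$

and let $\pi_{-1}=0$. Since $w$ is bounded, the quantity to be estimated is $\pi=\sum_{j=0}^N\pi_j$ for some finite $N$.

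Starting from $S_0=S$, obtain $S_{j+1}$ from $(S_j,w)$ by Lemma 3.1 with

$$t=\tfrac18,\qquad A=A_j,\qquad v=40\eta M_j,\qquad \psi=\min\{1,(4\ell/M_j-5/2)_+\}.$$

This $\psi$ vanishes where $\ell\le5M_j/8$, equals $1$ where $\ell\ge7M_j/8$, and is $4$-Lipschitz. With $\gamma_j=e^{-M_j/(5120\eta)}$, the Gaussian tail bound gives

$$g\ge1-\gamma_j\ \text{ on }A_j,\qquad g\le\gamma_j+1_{\{\ell>M_j/2\}},\qquad g^*\le4 .$$

An entry of $S_j$ with loss above $M_j/2$ is either original or was planted at step $j-1$. Therefore

$$\mathbb EP_{S_j}g\le\gamma_j+\frac{2\,\mathbb EP_S\ell}{M_j}+\frac{\pi_{j-1}}8.$$

Writing $\varepsilon_j=\mathbb E\varepsilon_{S_j}(w)$, we obtain from (3.5)

$$\frac58\pi_j-\frac18\pi_{j-1}\le2\gamma_j+\frac{2\,\mathbb EP_S\ell}{M_j}+\frac{8(\mathrm{KL}(S_j)-\mathrm{KL}(S_{j+1}))}n+\frac{\varepsilon_{j+1}}{10M_j}. \tag{3.6}$$

By (3.4), $\varepsilon_{j+1}\le2\varepsilon_j+\frac58M_j\pi_j$. Thus $U=\sum_{j=0}^N\varepsilon_{j+1}/M_j$ satisfies $U\le2\varepsilon_0/M+U/2+\frac58\pi$, so that $U\le4\varepsilon_0/M+\frac54\pi$. Summing (3.6) over $j$ now gives

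$$\frac38\pi\le2\sum_j\gamma_j+\frac{3\,\mathbb EP_S\ell+\varepsilon_0}M+\frac{8\,\mathrm{KL}(S)}n .$$

Finally, $\sum_j\gamma_j\le Ce^{-1/(5120\eta)}$, because $M\ge1$ and $\eta\le1/32$. ■

### 3.2 Analysis of Algorithm $\mathcal A_{\rm approx}$

Lemma 3.1 applies to smoothed losses, which do not vanish at large margins. To reach the optimal logarithmic factor, we write a surrogate loss as a smoothed function plus a small regular remainder. A splitting of this kind was used for margin bounds by Larsen and Schalburg [16], who also use the lift to unit vectors.

Fix a scale $h\in(0,1]$, and put

$$\beta=2000\Lambda(h),\qquad \psi_0(m)=2-(m+1)_+-2(m-\tfrac14)_++3(m-\tfrac12)_+ .$$

The function $\psi_0$ equals $2$ on $(-\infty,-1]$, equals $\ell$ on $[-1,\frac14]$, decreases linearly to $0$ on $[\frac14,\frac12]$, and vanishes afterwards.

**LEMMA 3.3.** *There is a decomposition $G_{1/\beta}\psi_0=f+r$ with the following properties.*

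*(i) $0\le f\le\ell$. Moreover, $f\ge\frac12$ on $(-\infty,\frac14]$, $f\ge1$ on $(-\infty,0]$, and $f\ge\frac32$ on $(-\infty,-1]$.*

*(ii) The function $r$ and its first five derivatives are bounded in absolute value by $Ch$.*

*(iii) $G_{1/\beta}|\psi_0'|\le C\beta(f+h)$.*

*Proof.* Let $\sigma=\beta^{-1/2}\le1/40$. For a standard Gaussian $\zeta$, let $J(x)=\mathbb E(x+\sigma\zeta)_+-x_+$. This function is even, lies in $[0,\sigma/2]$, and equals $\mathbb E(\sigma\zeta-x)_+$ for $x>0$. With the notation

$$\mathcal KF(m)=-F(m+1)-2F(m-\tfrac14)+3F(m-\tfrac12),$$

we have $G_{1/\beta}\psi_0=\psi_0+\mathcal KJ$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac1{16},\frac1{16}]$ and vanishes outside $(-\frac18,\frac18)$. Define

$$f=\psi_0+\mathcal K(\omega J),\qquad r=\mathcal K((1-\omega)J).$$

The function $f$ differs from $\psi_0$ only within distance $1/8$ of the points $-1,\frac14,\frac12$, and by less than $1/20$. Near the first two points the change is downward, and $\psi_0\ge3/8$ there. Near the third it is upward, and $\ell-\psi_0\ge1/4$ there. This gives (i).

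For $x>0$, $J''$ is the Gaussian density of variance $\sigma^2$. So for $|x|\ge1/16$, the function $J$ and its first five derivatives are bounded by

$$C\sigma^{-4}e^{-x^2/(4\sigma^2)}\le C\beta^2e^{-\beta/1024}\le Ch.$$

This gives (ii).

For (iii), let $\Phi$ be the standard Gaussian distribution function and $x=(\frac12-m)/\sigma$. Since $\psi_0\ge3\sigma^2$ on $(-\infty,\frac12-\sigma^2]$,

$$G_{1/\beta}|\psi_0'|(m)\le3\Phi(x),\qquad f(m)+r(m)\ge3\sigma^2\Phi(x-\sigma).$$

If $m>1$, then $\Phi(x)\le e^{-\beta/8}\le h$. If $m\le1$, then $x\ge-1/(2\sigma)$, and the Mills ratio bound $(\ln\Phi)'(y)\le1+(-y)_+$ gives $\Phi(x)\le e\,\Phi(x-\sigma)$. Together with (ii), this proves (iii). ■

A plain union bound over the scales $h$ would add an iterated logarithm. We avoid it with weights adapted to $P$. For a sample $T$, define

$$V(T)=P\{z:\langle w_T,z\rangle\le\tfrac18\},\qquad \nu_h(T)=h+\min\Big\{\frac{V(T)}h,\frac h{V(T)}\Big\},\qquad a_h=\int\nu_h\,dP^n,$$

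where the minimum is $0$ if $V(T)=0$. Then $a_h\ge h$. Summing geometric series shows that $\sum_ha_h\le6$, where $h$ ranges over $1,\frac12,\frac14,\dots$

**LEMMA 3.4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\eta\beta\le c_0$ and $1/n\le s\le c_0h$. Let $S\sim P^n$, and let $w$ be a measurable function of $S$. Then the event*

$$B=\Big\{\tfrac h2<\operatorname{err}(w)\le h,\quad \eta\beta\,\varepsilon_S(w)\le s,\quad \operatorname{err}(w)-H>C_0\big(\sqrt{hs}+\eta\beta h\big)\Big\}$$

*has probability less than $e^{-ns}\big(a_h+\frac1{nh}\big)$.*

*Proof.* Suppose otherwise, and condition on $B$ for the rest of the proof. By Properties I and II, $w$ is bounded. So $(S,w)$ is a pair with $\mathrm{KL}(S)=-\ln P^n(B)$, and $H\le h$.

Let $\kappa\in(0,1]$ be a constant to be chosen later, and assume $c_0\le\min\{\kappa,1/6\}$. Constants denoted by $C$ will not depend on $\kappa$ or $c_0$. Put

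$$t=\sqrt{s/h},\qquad \rho=t+\eta\beta,\qquad M=\frac\kappa{\eta\beta}\ge1,\qquad A=\{\ell\le M\},$$

$$X=\mathbb EPf,\qquad Y=\mathbb EP\{\ell\ge2\},\qquad \pi=\mathbb EP\{\ell>M\}.$$

Our assumption gives $\mathrm{KL}(S)\le ns+\min\{\ln(1/h),\ln(nh)\}$. Using $1/n\le s$, $1+\ln x\le x$ and $\ln x\le\sqrt x$, we get

$$\mathrm{KL}(S)/n\le\min\{t^2,\,2th\}. \tag{3.7}$$

Since $1/\eta\ge6\beta\ge10240\ln(1/h)$, we also have $e^{-1/(5120\eta)}\le h\,e^{-1/(10240\eta)}\le C\eta h$. Lemma 3.2 therefore gives

$$\pi\le C\rho h/\kappa. \tag{3.8}$$

We will apply Lemma 3.1 to $(S,w)$ with these $t$ and $A$, for several choices of $\psi$ and $v$. In every application, $g1_A(1+\ell)\le3g+2M1_{\{\ell\ge2\}}$, so (3.4) gives

$$\frac{\eta\beta\,\mathbb E\varepsilon_T(w)}t\le2th+3\eta\beta\,\mathbb EPg+2\kappa Y. \tag{3.9}$$

Also, the left side of (3.5) is at least $\mathbb E(P-P_S)g-2t\,\mathbb EPg-\pi$.

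*The smoothed part.* Take $\psi=\psi_0/2$ and $v=1/\beta$. Then $g=(f+r)/2$ and $\mathbb EPg\le C(X+h)$. We have $\mathrm{KL}(S)\le ns-\ln a_h$, so Property IV gives

$$\mathrm{KL}(S)-\mathrm{KL}(T)\le ns+\mathbb E\ln\frac1{\nu_h(T)}.$$

If $\|w-w_T\|\le1/8$, then Lemma 3.3(i) gives $h/2<V(T)\le2Pf$, and hence $\ln(1/\nu_h(T))\le1+2Pf/h$. Otherwise $\ln(1/\nu_h(T))\le\ln(1/h)\le64\beta\|w-w_T\|^2$. By Property II and $1/n\le s=t^2h$, it follows that

$$\frac{\mathrm{KL}(S)-\mathrm{KL}(T)}{nt}\le2th+2tX+\frac{64\eta\beta\,\mathbb E\varepsilon_T(w)}t .$$

Substituting this, (3.9) and Lemma 3.3(iii) into (3.5) yields

$$\mathbb E(P-P_S)(f+r)\le C\big(\rho(X+h)+\kappa Y+\pi\big). \tag{3.10}$$

*The remainder.* Let $F:\mathbb R\to[-1,1]$ be $1$-Lipschitz, and take $\psi=(1+F)/2$ with any $v\in(0,1]$. From (3.5), (3.7), (3.9) and $\mathrm{KL}(T)\ge0$,

$$\mathbb E(P-P_S)G_vF\le\frac Cv(\rho+\kappa Y+\pi).$$

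Since $\partial_vG_vr=\frac12G_vr''$, Taylor's formula at $v=1$ gives

$$-r=G_1\big(\tfrac12r''-r\big)+\frac14\int_0^1v\,G_v(-r'''')\,dv .$$

By Lemma 3.3(ii), each of $\frac12r''-r$ and $-r''''$ is $Ch$ times an admissible $F$. The weight $v$ cancels the factor $1/v$, so

$$\mathbb E(P-P_S)(-r)\le Ch(\rho+\kappa Y+\pi). \tag{3.11}$$

*Combining the parts.* Add (3.10) and (3.11), and use $f\le\ell$. For an absolute constant $C_1\ge1$,

$$X\le\mathbb EH+C_1\big(\rho(X+h)+\kappa Y+\pi\big).$$

Choose $\kappa=1/(2C_1)$ and put $X'=X-Y/2$. Lemma 3.3(i) gives $X'\ge\mathbb E\operatorname{err}(w)$ and $X'\ge X/2$. By (3.8), there is an absolute constant $C_2$ such that

$$X'\le\mathbb EH+2C_1\rho X'+C_2\rho h .$$

Since $\rho\le\sqrt{c_0}+c_0$, we can choose $c_0$ so that $2C_1\rho\le1/2$. Then $X'\le2(1+C_2)h$. Substituting this back gives $\mathbb E[\operatorname{err}(w)-H]\le C_0\rho h$, where $C_0=4C_1(1+C_2)+C_2$. As $\rho h=\sqrt{hs}+\eta\beta h$, this contradicts the definition of $B$. ■

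Summing Lemma 3.4 over all scales gives the main result.

**THEOREM 3.1.** *There are absolute constants $c,C>0$ such that the following holds for every distribution, $n\ge1$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $k$ and all partitions allowed in Algorithm 1,*

$$\operatorname{err}(\widetilde w)\le H+C\left(\sqrt{\eta\Delta H\Lambda(H)}+\eta H\Lambda(H)+\sqrt{\frac{HL}n}+\frac Ln+e^{-c/\eta}\right), \tag{3.12}$$

*and consequently*

$$\operatorname{err}(\widetilde w)\le H+C\left(H\sqrt{\eta\Lambda(H)}+\sqrt{\frac{HL}n}+\frac Ln+e^{-c/\eta}\right). \tag{3.13}$$

*Here $\eta=\chi^2/(\lambda n)$, $L=\ln(16/\delta)$, and $H$ is the hinge loss of $\widetilde w$ on the original data. Terms containing $\Lambda(H)$ are zero when $H=0$.*

*More generally, let $w$ be any measurable function of $S$, and let $\varepsilon=\varepsilon_S(w)$. With probability at least $1-\delta$, the bound (3.12) holds for $w$, with $\Delta$ replaced by $\varepsilon$ and with $\eta\varepsilon\Lambda(\eta\varepsilon)$ added inside the parentheses.*

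*Proof.* For $\eta\ge1$, the term $e^{-c/\eta}$ makes all claims trivial, so assume $\eta<1$. We begin with the general claim.

Apply Lemma 3.4 to all $h=2^{-j}$ and $s=2^iL/n$, with integers $i,j\ge0$, that satisfy its hypotheses. These have $h\ge1/n$. Hence the events $B$ have total probability at most

$$\sum_{i\ge0}e^{-2^iL}\sum_{h\ge1/n}\Big(a_h+\frac1{nh}\Big)\le2e^{-L}\cdot8=\delta .$$

Suppose that none of them occurs. We may assume that $E=\operatorname{err}(w)$ exceeds $H$. Choose the dyadic $h$ with $h/2<E\le h$, and the least $s=2^iL/n$ with $s\ge\eta\beta\varepsilon$. Then

$$\beta\le2000\Lambda(E),\qquad s\le L/n+2\eta\beta\varepsilon .$$

Fix an absolute constant $c_1\in(0,c_0]$ with $C_0(\sqrt{c_1}+c_1)\le1/4$. There are three cases.

- If $\eta\beta>c_1$, then $E\le h\le e^{1-c_1/(2000\eta)}$.
- If $s>c_1h$, then $E\le C(L/n+\eta\varepsilon\Lambda(E))$. Either $E\le\eta\varepsilon$, or $\eta\varepsilon\Lambda(E)\le\eta\varepsilon\Lambda(\eta\varepsilon)$. In both cases $E\le C(L/n+\eta\varepsilon\Lambda(\eta\varepsilon))$.
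- Otherwise $(h,s)$ satisfies the hypotheses of Lemma 3.4, so $E-H\le C_0(\sqrt{hs}+\eta\beta h)\le h/4$. It follows that $h\le4H$ and $\beta\le2000\Lambda(H)$. Substituting these gives
$$E-H\le C\Big(\sqrt{HL/n}+\sqrt{\eta\varepsilon H\Lambda(H)}+\eta H\Lambda(H)\Big).$$

This proves the general claim.

For an output of Algorithm 1, we have $\varepsilon\le\Delta\le H$ by (2.3). The additional term vanishes if $\Delta=0$. Otherwise

$$\eta\varepsilon\Lambda(\eta\varepsilon)\le\eta\Delta\Big(\Lambda(H)+\ln\frac H{\eta\Delta}\Big)\le\eta H\Lambda(H)+\sqrt{\eta\Delta H}.$$

Thus (3.12) holds for every measurable partitioning rule. There are finitely many partitions, so we may use the rule that selects the first one violating (3.12) whenever one exists. This makes the bound simultaneous.

Finally, we deduce (3.13) using $\Delta\le H$. If $\eta\Lambda(H)\le1$, then $\eta H\Lambda(H)\le H\sqrt{\eta\Lambda(H)}$. Otherwise $H<e^{1-1/\eta}$, and monotonicity of $x\Lambda(x)$ gives $\eta H\Lambda(H)\le e^{1-1/\eta}$. ■

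### 3.3 A Matching Lower Bound

As in lower bounds for general large-margin classifiers [10], we make the classifier err on regions that happen to be under-sampled. Here the classifier must also be an output of Algorithm 1 with small $\Delta$.

**THEOREM 3.2.** *There is an absolute constant $c>0$ with the following property. Let $h,\eta\in(0,c]$, $e^{-n}\le\delta\le c$ and $2\le k\le n/12$, and let $\Delta_0$ satisfy*

$$80\max\Big\{\eta h\ln\frac1{\eta h},\ \frac1{\eta n}\Big\}\le\Delta_0\le h. \tag{3.14}$$

*Then there is a distribution, with the linear kernel on a ball of radius $\chi$, for which the following holds with probability at least $\delta$. Some partition into $k$ clusters has $H\le h$, $\Delta\le\Delta_0$ and*

$$\operatorname{err}(\widetilde w)\ge H+c\left(\sqrt{\eta\Delta_0h\Lambda(h)}+\sqrt{\frac{hL}n}+\frac Ln\right).$$

*Proof.* It suffices to give one distribution for the first term and another for the last two. In both, all labels are $1$ and $x=\chi z$. All errors that we count have strictly negative margins.

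*The first term.* Put

$$b=\Big\lceil\frac4\eta\Big\rceil,\quad D=\Big\lfloor\frac{n\Delta_0}{16b}\Big\rfloor,\quad d=\Big\lceil\frac D{3h}\Big\rceil,\quad \mu=\frac n{3d},\quad u=\frac{\ln(1/h)}{18},\quad \tau=\frac12\sqrt{\frac u\mu}.$$

We have $b\le5/\eta$, so (3.14) gives $D\ge1$. Moreover $h/2\le D\mu/n\le h$, and therefore

$$8b\le\mu\le\frac{32bh}{\Delta_0}\le\frac b{2\eta\ln(1/(\eta h))}. \tag{3.15}$$

For small $c$, (3.14) and (3.15) imply $3\le u\le\mu/4$ and $\eta/2\le\tau\le1/4$. Define

$$s_0=\lfloor\mu\rfloor-2b\ge\frac\mu2,\qquad s_1=s_0+b,\qquad s=s_0+\frac{\tau b}{1+\tau},\qquad N=\Big\lceil\frac n4\Big\rceil,$$

$$a^2=\frac{2(1+\tau)}{\eta b},\qquad a_0^2=\frac2{\eta N}\Big(1+\frac sN\big(d-(1+\tau)D\big)\Big).$$

With orthonormal vectors $e_0,\dots,e_d$, let

$$z^\circ=a_0e_0-\frac{as}N\sum_{j=1}^de_j .$$

We have $a^2\le1$ and $sd/N\le4/3$, so $\|z^\circ\|^2\le19/(\eta n)+2/d\le7h\le1/4$. Let $P$ give mass $1/3$ to each of $z^\circ$ and $2z^\circ$, and mass $1/(3d)$ to each of $ae_1,\dots,ae_d$.

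Let $n_j$ be the number of copies of $ae_j$ in $S$. Its mean is $\mu$. Call $j$ *light* if $n_j\le(1-2\tau)\mu$, and *short* if $n_j<s_1$. We require three events.

- Each of $z^\circ$ and $2z^\circ$ occurs at least $N$ times. By Hoeffding's inequality, this fails with probability at most $2e^{-n/72}$.
- At least $2D$ indices are light. By Property VI, each index is light with probability at least $\sqrt h$, and $d\sqrt h\ge16D$. By Property VII, the event fails with probability at most $e^{-2D}$.
- At most $\eta^3D$ indices are short. By the Chernoff bound and (3.15), each index is short with probability at most $e^{-b^2/(2\mu)}\le(\eta h)^4$. Since $d\le D/h$, Markov's inequality shows that the event fails with probability at most $\eta$.

All three hold with probability at least

$$1-2e^{-n/72}-e^{-2D}-\eta\ge\tfrac12. \tag{3.16}$$

Assume that they do, and choose a set $J$ of $D$ indices that are light but not short. The first cluster consists of $N$ copies of $z^\circ$ and the following numbers of copies of $ae_j$: $s_0$ if $j\in J$, all $n_j$ if $j$ is short, and $s_1$ otherwise. The remaining data form the second cluster.

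Let $w$ be $\eta/2$ times the sum of the first cluster. If that cluster contains $l$ copies of $ae_j$, the margin there is $m_j=(1+\tau)(l-s)/b$. Thus $m_j=-\tau$ on $J$, and $m_j=1$ for the other indices that are not short. A short index has $0<1-m_j\le2\mu/b\le1/\eta$, so

$$Z=\sum_{j\text{ short}}(1-m_j)\le\eta^2D\le\tau D/2 .$$

By the choice of $a_0$, the margin at $z^\circ$ is

$$\frac{\eta N}2a_0^2-\frac sN\sum_jm_j=1+\frac{sZ}N.$$

We now check that $w=\widetilde w$. Over the first cluster, the sum of $1-\langle w,z_i\rangle$ is at least $Ds_0-sZ\ge0$, so its mean margin is at most $1$. In the second cluster, the only margins below $1$ come from $J$, with at most $2b$ points for each index. Their total hinge loss is at most $4bD\le n\Delta_0/4\le N$. That cluster also has at least $N$ points of margin at least $2$, so its mean margin is at least $1$. Property I for $\widetilde S$, with multipliers $1$ and $0$ on the two clusters, gives $w=\widetilde w$.

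The hidden loss $n\Delta$ is the total excess of the margins over $1$ in the first cluster plus the total hinge loss in the second. Hence

$$n\Delta\le sZ+4bD\le\eta^2nh+n\Delta_0/4\le n\Delta_0 .$$

Furthermore,

$$nH\le(1+\tau)(1-2\tau)\mu D+\mu Z\le(1-\tau/2)\mu D,\qquad n\operatorname{err}(w)\ge\mu D .$$

So $H\le h$, and by (3.15),

$$\operatorname{err}(w)-H\ge\frac{\tau h}4\ge\frac18\sqrt{\frac{u\eta\Delta_0h}{160}}.$$

This is the required first term for $k=2$. The first cluster contains at least $(d-2D)s_1\ge n/12$ points of margin exactly $1$. Turning $k-2$ of them into singleton clusters changes neither $\widetilde w$ nor $\Delta$.

*The last two terms.* On the real line, let $z=-\tau$ with probability $p$ and $z=1$ otherwise, for a new parameter $\tau\in(0,1/2]$. Let $N_-$ count the negative points. If $N_-\le n/2$, then Property I and $\eta n\ge8$ give $w_S=1$. Any partition into $k$ clusters of identical points then has $\Delta=0$, $\operatorname{err}(\widetilde w)=p$ and $H=(1+\tau)N_-/n$.

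Let $L_0=\ln(1/\delta)\ge L/2$. If $nh\ge L_0$, take $p=h$ and $\tau=\frac16\sqrt{L_0/(nh)}$. By Property VI, $N_-\le(1-2\tau)nh$ with probability at least $\delta$. In that event $H\le h-\frac16\sqrt{hL_0/n}$.

If $nh<L_0$, take $p=L_0/(2n)$ and $\tau=1/2$. Then $N_-=0$ with probability $(1-p)^n\ge\delta$, and in that event $H=0$.

In both cases $\operatorname{err}(\widetilde w)-H\ge\frac16\max\{\sqrt{hL_0/n},\,L_0/n\}$. ■

## 4 Discussions

**Optimality.** Assume the hypotheses of Theorem 3.2, with $80$ replaced by a sufficiently large constant in (3.14). Then the terms $\eta h\Lambda(h)$ and $e^{-c/\eta}$ of Theorem 3.1 are at most $\sqrt{\eta\Delta_0h\Lambda(h)}$. Among partitions with $H\le h$ and $\Delta\le\Delta_0$, the worst-case value of $\operatorname{err}(\widetilde w)-H$ at confidence level $1-\delta$ therefore has exact order

$$\sqrt{\frac{\chi^2\Delta_0\,h\ln(e/h)}{\lambda n}}+\sqrt{\frac{h\ln(1/\delta)}n}+\frac{\ln(1/\delta)}n .$$

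In particular, (3.13) is optimal whenever $\lambda\ge C\chi^2(\ln n)/n$ and $C\lambda/\chi^2\le h\le c$. For comparison, (1.1) is informative at fixed confidence only when $\lambda$ is at least of order $\chi^2/\sqrt n$.

**The role of clustering.** Since $\ell(m)=\frac12(|1-m|+1-m)$, and the linear part is unchanged by averaging within clusters,

$$\Delta\le\frac1{2n}\sum_{i=1}^n|\langle\widetilde w,z_i-\widetilde z_i\rangle|\le\frac{\|\widetilde w\|}2\Big(\frac1n\sum_{i=1}^n\|z_i-\widetilde z_i\|^2\Big)^{1/2}.$$

The last average is the normalized kernel $k$-means cost, so (3.12) supports the clustering method recommended in [5]. Only clusters with margins on both sides of $1$ contribute to $\Delta$. Once $\Delta\le\eta H\Lambda(H)$, the bound has the same order as it has for $\Delta=0$.

**The bound of Cao and Boley.** For $\delta\le1/2$, the bound (3.13) implies (1.1) up to a constant factor. For $\delta$ close to $1$, the bound (1.1) is false for general partitions.

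To see this, use the first construction of Theorem 3.2 with $h=\Delta_0$ a small constant and $Q=\chi^2/\lambda$ a large constant, and let $n\to\infty$. By (3.16), $\operatorname{err}(\widetilde w)-H\ge c\sqrt{Q/n}$ with probability at least $1-e^{-cQ}-o(1)$. With $\ln(1/\delta)=Q^{-2}$, however, (1.1) would bound the same difference by $Q/n+3/\sqrt n$ with probability at least $Q^{-2}/2$. These two statements are incompatible for large $Q$.

The difficulty lies in the stability claim of [6, Lemma 3.2]. Its proof uses the inequality $\ell(m_1)-\ell(m_2)\le m_2-m_1$, which fails when $m_1>m_2>1$.

**Margin bounds.** Since $\|\widetilde w\|^2\le\eta n/2$, Rademacher complexity [1] gives an excess of order $\sqrt\eta+\sqrt{L/n}$ over $H$. The optimal uniform margin bound is due to Larsen and Schalburg [16], who improved on [10]. At this norm, it gives an excess of order

$$\sqrt{\eta H'\Lambda(H')}+\eta\Lambda(\eta)+\sqrt{H'L/n}+L/n$$

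over the fraction $H'$ of training margins below a fixed constant. When $H'$ and $H$ are comparable, (3.12) reduces the first term by a factor $\sqrt\Delta\le\sqrt H$, and replaces the second by $\eta H\Lambda(H)+e^{-c/\eta}$. This is consistent with the lower bounds of [10], which concern arbitrary vectors rather than near-minimizers of (2.2). Bounds that use the observed norm, including the sharp hard-margin bound of [11], can still be smaller on samples where that norm is small.

**Stability bounds.** After the advances in [4, 9, 14], Nguyen-Cung and Nguyen [18] obtained the optimal bound under uniform stability. For the exact SVM, it gives an excess of order $\eta L+\sqrt{HL/n}+L/n$. Argument stability gives $\eta\sqrt L+\sqrt{L/n}$ [17]. The results on approximate minimizers in [14, 18, 22] concern excess risk, and also contain an additive term of order at least $\eta$.

The closest multiplicative statement we know follows from the leave-one-out inequality of Jaakkola and Haussler [12]. For $\eta<2$, it bounds the leave-one-out error by $H/(1-\eta/2)$. It applies only to the exact SVM and controls the error rate only in expectation.

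As an example, take $\chi=1$, $\lambda=n^{-1/2}$ and fixed $\delta$, with empirical losses of order $n^{-1/2}$ and the worst-case norm.

| Bound | Order of the excess |
|---|---|
| Cao and Boley [6] | $1$ |
| Rademacher complexity [1] | $n^{-1/4}$ |
| Optimal margin bound [16] | $n^{-1/2}\ln n$ |
| Optimal stability bound [18], exact SVM | $n^{-1/2}$ |
| Theorem 3.1, every partition | $n^{-3/4}\sqrt{\ln n}$ |

Theorem 3.2, with $h=\Delta_0=80n^{-1/2}$ and small $\delta$, shows that the last rate cannot be improved.

## 5 Conclusion

We have bounded the error rate of an SVM trained on cluster means in terms of its hinge loss and the loss hidden by the clustering. The bound holds for all partitions, and it is optimal up to absolute constants in the range described in section 4. Its general form applies to any solver that certifies its optimization error.

The constants in our proof are large, and reducing them would be necessary for numerical use. We also leave open the exact rate outside that range, in particular for very small $\Delta$ and for hinge losses below $e^{-c/\eta}$.

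## Appendix: Duality and Probability Facts

In Properties I and II, $m_i=\langle w,z_i\rangle$.

- **Property I.** We have $w=w_S$ if and only if $w=\frac\eta2\sum_i\alpha_iz_i$ for some $\alpha\in[0,1]^n$ with $\alpha_i=1$ when $m_i<1$ and $\alpha_i=0$ when $m_i>1$. This is the condition $0\in\partial R_S(w)$. It implies $\|w_S\|^2=\frac\eta2\sum_i\alpha_im_i\le\eta n/2$.

- **Property II.** For every $w$ and every $\alpha\in[0,1]^n$,
$$\varepsilon_S(w)\le\frac1{\eta n}\Big\|w-\frac\eta2\sum_i\alpha_iz_i\Big\|^2+\frac1n\sum_i\big[\ell(m_i)-\alpha_i(1-m_i)\big],$$
with equality for the multipliers of $w_S$. Indeed, every term on the right is nonnegative, and the right side differs from $R_S(w)$ by a quantity independent of $w$. For the multipliers of $w_S$, it vanishes at $w_S$. In particular, $\|w-w_S\|^2\le\eta n\,\varepsilon_S(w)$.

- **Property III** (cf. [3]). If $S$ and $S'$ differ in one entry, then $\|w_S-w_{S'}\|\le\eta$. This follows from
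$$\frac{2\|w_S-w_{S'}\|^2}{\eta n}\le\varepsilon_S(w_{S'})+\varepsilon_{S'}(w_S)\le\frac{2\|w_S-w_{S'}\|}n .$$

- **Property IV.** Relative entropy is nonnegative and does not increase on passing to marginals. For a function $\nu$ bounded above and away from zero, the Donsker–Varadhan inequality gives $\mathrm{KL}(T)\ge\mathbb E\ln\nu(T)-\ln\int\nu\,dP^n$.

- **Property V** (Cameron–Martin formula [2]). Let $w,w'$ be square-summable, and let $\xi$ be a sequence of independent standard Gaussians. The laws of $w+\sqrt v\,\xi$ and $w'+\sqrt v\,\xi$ are equivalent. At $W=w+\sqrt v\,\xi$, the log-density of the first with respect to the second is $\|w-w'\|^2/(2v)+\langle\xi,w-w'\rangle/\sqrt v$.

- **Property VI** (reverse Chernoff bound [13]). Let $X$ be binomial with mean $\mu$ and success probability at most $1/2$. If $0<\theta\le1/2$ and $\theta^2\mu\ge3$, then $\Pr\{X\le(1-\theta)\mu\}\ge e^{-9\theta^2\mu}$.

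- **Property VII** [23]. Multinomial counts $n_j$ are negatively associated, so Chernoff bounds apply to $X=\sum_j1_{\{n_j\le l\}}$ for any threshold $l$. In particular, $\Pr\{X\le\frac12\mathbb EX\}\le e^{-\mathbb EX/8}$.
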